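\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\one{\mathbf{1}}
\def\ts{\theta^\star}
\def\N{\mathsf{N}}
\def\ii{\mathrm{i}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tn}[1]{\lVert#1\rVert_{\mathcal L}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{\textbf{Learning with Nonsmooth Losses is Root-$n$ Accurate\\ up to Dimension $n^{1-1/s}$}}
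\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Quantile regression} and the \emph{support vector machine} solve estimating equations whose terms are discontinuous. General root-$n$ guarantees for one coefficient or one prediction have required the dimension $d$ to stay below $\sqrt n$. The jackknife is known to cross this \emph{quadratic barrier}, reaching $n^{2/3}$, when every term is three times differentiable. We show that smoothness of the \emph{population} equation is enough. If it has smoothness $s\ge2$, one estimator, which does not know $s$, estimates any fixed linear functional with error $O(n^{-1/2})+\widetilde O((d/n)^{s/2})$. It is asymptotically normal with the classical sandwich variance up to dimension $n^{1-1/s}$, ignoring logarithms. A lower bound for median regression with Gaussian covariates matches both the rate and the threshold up to logarithms. Thus no estimator beats the quadratic barrier by a polynomial factor when the noise density is only Lipschitz, while nearly linear dimension is attainable when it is smooth.
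\end{abstract}

\section{Introduction}

Many learning procedures are \emph{Z-estimators}: given $n$ observations, they solve $\sum_i h(Z_i,\theta)=0$ for $\theta\in\R^d$, where the score $h$ is often a subgradient of a loss. One frequently needs a single number $a^\top\ts$, such as a coefficient or a predicted quantile, together with an error bar. For fixed $d$ the error is of order $n^{-1/2}$ and is asymptotically normal. The question of how fast $d$ may grow before this fails goes back to \citet{huber}. The usual estimator can have bias of order $d/n$, which dominates once $d\gg\sqrt n$ \citep{portnoy,lin}. In quantile regression this bias appears as systematic under-coverage \citep{bai}.

Bias correction helps when the score is smooth. \citet{lin} prove that the jackknife restores normality up to $d\approx n^{2/3}$ if every $h(Z,\cdot)$ has three derivatives. As they note, this excludes even the Huber loss. The pinball and hinge losses are less regular still, since their scores jump. For these losses we know of no general result that passes $d=\sqrt n$, and of no lower bound that says what is possible. We determine the critical dimension for the following class.

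\begin{definition}[Index score]\label{def:index}
Let $X=X(Z)\in\R^{k\times d}$ be a feature matrix, where $k$ is fixed. An index score is a function
\[
h(Z,\theta)=X^\top\varphi(Z,X\theta),
\]
where $\varphi(Z,\cdot):\R^k\to\R^k$ is known, jointly measurable, and satisfies $|\varphi|\le K$. The target $\ts$ solves $\E h(Z,\ts)=0$.
\end{definition}

\begin{remark}
The function $\varphi$ need not be continuous. The model need not be well specified, since $\ts$ is defined by the moment equation alone.
\end{remark}

\textbf{What does this class capture?} It has two useful features.
\begin{itemize}
\item With $k=1$ it contains linear prediction under every convex Lipschitz loss, including the pinball, hinge, Huber and logistic losses. With $k=2$ it contains instrumental-variable quantile regression.
\item It separates the regularity of the loss from that of the data distribution. The expectation of a discontinuous score can have many derivatives, and we can ask whether those derivatives are statistically useful.
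\end{itemize}

\subsection{Related works}

\textbf{Nonsmooth losses in growing dimension.} \citet{welsh} and \citet{heshao} obtain asymptotic normality for $d\ll n^{1/3}$, up to logarithms. Smoothing the score is a classical device \citep{horowitz,kaplan}, and \citet{conquer} use it to reach $d\ll n^{3/8}$ in quantile regression. Linear expansions for the support vector machine appear in \citet{koo} and \citet{wangsvm}. Larger dimensions are possible for certain contrasts when the noise is independent of the design \citep{mammen,elkaroui}. Our upper bound assumes neither this independence nor sparsity.

\textbf{Higher-order bias correction.} Besides \citet{lin}, the jackknife is studied by \citet{cattaneo}, and higher-order corrections for treatment models by \citet{zhang}. For a known $s$-smooth functional of a Gaussian mean, the rate $n^{-1/2}+(d/n)^{s/2}$ is established in \citet{nemirovski} and \citet{kz}. \citet{chang} debias known smooth functionals in Banach spaces and reach $d\log^2n=o(n)$ for least squares. In our problem the smooth map is unknown, and it is observed only through discontinuous random functions.

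\textbf{Tools that we borrow.} Cancelling bias by a complex perturbation is an idea from the measurement-error literature \citep{stefanski}. \citet{wsz} combine it with an entire approximation of the pinball loss. There the perturbation offsets Gaussian error in the covariates. We must offset the estimator's own error, whose law is unknown, so we perturb the weights instead. We use flat-top kernels \citep{politis}, Lindeberg's replacement method and the entropy method \citep{blm}. The oscillating density in our lower bound is a standard device in deconvolution \citep{fan,dattner}.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Method & Regularity & Dimension\\\hline\hline
Quantile regression \citep{welsh,heshao} & Lipschitz density & $d\ll n^{1/3}$\\\hline
Convolution smoothing \citep{conquer} & Lipschitz density & $d\ll n^{3/8}$\\\hline
Jackknife \citep{lin} & every score is $C^3$ & $d\ll n^{2/3}$\\\hline
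Corollary~\ref{cor:main} & population smoothness $s$ & $d\ll n^{1-1/s}$\\\hline
Any estimator, Theorem~\ref{thm:lower} & population smoothness $s$ & fails if $d\gg n^{1-1/s}$\\\hline
\end{tabular}
\caption{Dimensions that permit root-$n$ estimation of linear functionals, ignoring logarithms. A Lipschitz density corresponds to $s=2$.}
\end{table}

\subsection{Our contribution}

For index scores with population smoothness $s\ge2$, we show that the minimax error for a linear functional is
\[
n^{-1/2}+(d/n)^{s/2},
\]
up to logarithms in the second term. The upper bound (Theorem~\ref{thm:main}) starts from a crude pilot estimate, which we supply for convex losses. Below the critical dimension it gives normal confidence intervals with the classical variance (Corollary~\ref{cor:main}). The lower bound (Theorem~\ref{thm:lower}) holds for all estimators in well-specified median regression.

\section{Preliminaries}

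\textbf{Notation.} The observations $Z_1,\dots,Z_n$ are i.i.d., $n\ge3$, and $\ell=\log n$. We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the operator norm, $\nabla$ for the Jacobian and $a^*$ for the conjugate transpose. Throughout, $K\ge1$. The constants $C,c>0$ may change between lines and depend only on $K,k,s$ and the kernel fixed in Section~\ref{sec:main}.

\textbf{The population score.} For $\theta\in\R^d$ and $t\in\R^k$, let
\[
H(\theta,t)=\E\big[X^\top\varphi(Z,X\theta+t)\big].
\]
If each index has its own intercept, then $t$ only shifts the intercepts, and $H$ is the usual population score.

\subsection{Assumptions}

\begin{assumption}[Design and continuity in mean]\label{as:design}
For every unit vector $v\in\R^d$ and every $t\in\R^k$,
\[
\E\exp(|Xv|^2/K^2)\le2,\qquad
\E\big[|Xv|^2\,|\varphi(Z,X\ts+t)-\varphi(Z,X\ts)|\big]\le K|t|.
\]
\end{assumption}

The second condition allows jumps, provided that a small shift rarely crosses one.

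\begin{assumption}[Population smoothness $s\ge2$]\label{as:smooth}
There are a matrix $J$ with $\norm{J^{-1}}\le K$ and a polynomial $P:\R^k\to\R^d$ such that, for all $t\in\R^k$ and $|\theta-\ts|\le1/K$,
\[
\norm{\nabla_\theta H(\theta,t)-J}\le K(|\theta-\ts|+|t|),\qquad |H(\ts,t)-P(t)|\le K|t|^s.
\]
\end{assumption}

Say that a function has bounded $C^s$ norm if its derivatives up to order $\lceil s\rceil-1$ are bounded and the last of them is H\"older with exponent $s-\lceil s\rceil+1$. By Taylor's theorem, both inequalities hold when $H$ has bounded $C^s$ norm on this region.

\begin{assumption}[Crude pilot]\label{as:pilot}
An estimate $\widetilde\theta\in\R^d$, independent of the sample, satisfies $|\widetilde\theta-\ts|\le\varepsilon$ with probability at least $1-\delta_0$. Here $\varepsilon\ge\sqrt{(d+\ell)/n}$.
\end{assumption}

For convex losses, empirical risk minimization on a vanishing fraction of the data provides the pilot (Lemma~\ref{lem:pilot}). Appendix~\ref{app:examples} checks the next two examples, in which $X=x^\top$.

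\begin{example}[Quantile regression]\label{ex:qr}
Let $\varphi(Z,t)=\one\{y\le t\}-\tau$, with $x$ sub-Gaussian. Suppose that the conditional distribution function $F(\cdot|x)$ of $y-x^\top\ts$ has uniformly bounded $C^s$ norm, and that $\E[F'(0|x)xx^\top]\succeq I/K$. Then Assumptions~\ref{as:design} and~\ref{as:smooth} hold.
\end{example}

\begin{example}[Support vector machine]\label{ex:svm}
Let $y\in\{\pm1\}$, $x=(1,x_0)$ and $\varphi(Z,t)=-y\one\{yt<1\}$. Suppose that $x_0|y\sim N(\mu_y,\Sigma_y)$, with $|\mu_y|\le K$ and $I/K\preceq\Sigma_y\preceq KI$. Suppose also that the slope part of $\ts$ has norm in $[1/K,K]$, and that the Hessian of the hinge risk at $\ts$ is at least $I/K$. Then Assumptions~\ref{as:design} and~\ref{as:smooth} hold for every $s$.
\end{example}

\section{Population Smoothness is Enough to Cross the Quadratic Barrier}\label{sec:main}

\textbf{Motivation of the estimator.} We first replace the score by an entire function with nearly the same expectation. Fix a real, even $\chi\in C_c^\infty(\R^k)$ that equals one near the origin. Put $\kappa(z)=(2\pi)^{-k}\int\chi(w)e^{\ii w^\top z}dw$. For a bandwidth $b>0$ and $z\in\CC^k$, define
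\[
\varphi_b(Z,z)=b^{-k}\int_{\R^k}\kappa\Big(\frac{t-z}{b}\Big)\varphi(Z,t)\,dt,\qquad h_b(Z,\theta)=X^\top\varphi_b(Z,X\theta).
\]
All moments of $\kappa$ of positive order vanish, so smoothing moves the population root by only $O(b^s)$.

Smoothing leaves the bias that comes from the nonlinear dependence of the root on each observation. To remove it, we give each observation an independent weight $W=2e^{\ii\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$. Then $\E W=1$ and $\E W^j=0$ for $j\ge2$. Consequently
\begin{equation}\label{eq:weight}
\E f(W)=f(0)+f'(0)\quad\text{for every $f$ holomorphic on }\{|w|<3\}.
\end{equation}
Averaging over one weight therefore keeps only the linear effect of that observation. Note also that $\re W$ has mean one and variance one.

\textbf{Description of Algorithm~\ref{alg}.} The algorithm solves the smoothed, weighted equation near the pilot and averages $B$ solutions. Their spread estimates the variance. Appendix~\ref{app:comp} gives a linearly convergent solver.

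\begin{algorithm}[H]
\caption{Smoothed and Reweighted Z-Estimation}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} data $Z_1,\dots,Z_n$, pilot $\widetilde\theta$, accuracy $\varepsilon$, bandwidth $b$, number of draws $B\le n$.
\STATE Set $\rho=(\varepsilon/b+\sqrt b)\sqrt\ell$ and $\mathcal D=\{\theta\in\CC^d:\max_i|X_i(\theta-\widetilde\theta)|\le b\sqrt\rho\}$.
\FOR{$m=1,\dots,B$}
\STATE Draw independent copies $W_1^{(m)},\dots,W_n^{(m)}$ of $W$.
\STATE Let $\theta^{(m)}$ solve $\sum_iW_i^{(m)}h_b(Z_i,\theta)=0$ in $\mathcal D$. Use $\widetilde\theta$ if there is no unique solution.
\ENDFOR
\STATE \textbf{Output:} $\widehat\theta=B^{-1}\sum_m\re\theta^{(m)}$ and $\widehat\sigma_a^2=(n/B)\sum_m\big(a^\top(\re\theta^{(m)}-\widehat\theta)\big)^2$.
\end{algorithmic}
\end{algorithm}

The main result is an expansion in terms of the original, unsmoothed score. It is proved in Appendices~\ref{app:basic}--\ref{app:main}.

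\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:design}--\ref{as:pilot} hold and $\rho\le c$. For every unit vector $a\in\R^d$ and every $\delta\in(0,1)$, with probability at least $1-\delta_0-\delta-1/n$,
\[
\Big|a^\top(\widehat\theta-\ts)+\frac1n\sum_{i=1}^na^\top J^{-1}h(Z_i,\ts)\Big|\le Cb^s+C\,\frac{\rho+B^{-1/2}}{\sqrt{n\delta}}.
\]
\end{theorem}

\begin{corollary}[Convex Lipschitz losses]\label{cor:main}
Let $k=1$, and let $\varphi(Z,\cdot)$ be a subgradient of a convex loss. Take as pilot an empirical risk minimizer on $\lceil n/\ell\rceil$ further observations. Set $\varepsilon=\ell\sqrt{d/n}$, $b=\varepsilon\ell$ and $B=\lceil\ell\rceil$. Consider any sequence of unit vectors $a$ and of problems satisfying Assumptions~\ref{as:design} and~\ref{as:smooth} with fixed $K,s$.
\begin{enumerate}
\item If $d=o(n/\ell^6)$, then $a^\top(\widehat\theta-\ts)=O_\P\big(n^{-1/2}+(d\ell^4/n)^{s/2}\big)$.
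\item Suppose that $d\ell^4=o(n^{1-1/s})$ and that $\sigma_a^2=\E(a^\top J^{-1}h(Z,\ts))^2$ is bounded away from zero. Then $\widehat\sigma_a/\sigma_a\to1$ in probability, and
\[
\sqrt n\,a^\top(\widehat\theta-\ts)/\widehat\sigma_a\ \Longrightarrow\ N(0,1).
\]
\end{enumerate}
The same conclusions hold for any index score, given a pilot of this accuracy with $\delta_0\to0$.
\end{corollary}

\textbf{Adaptation to smoothness.} No tuning parameter depends on $s$. When the assumptions hold for every $s$, as in Example~\ref{ex:svm}, the same confidence interval is asymptotically valid for $d\le n^{1-\eta}$, for every fixed $\eta>0$.

\textbf{Comparing to \citet{conquer}.} Under a Lipschitz density, the admissible dimension rises from $n^{3/8}$ to $n^{1/2}$. If the density has a Lipschitz derivative, it rises to $n^{2/3}$. One more derivative gives $n^{3/4}$. All of these are up to logarithms.

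\textbf{Comparing to \citet{lin}.} At $s=3$ we obtain the jackknife's exponent without any derivative of the sample score. For $s>3$ we exceed it. Their theorem also allows unbounded scores, scores without index structure and nonlinear functionals, which ours does not.

\textbf{Technical challenges.} The bandwidth must be as small as $\sqrt{d/n}$, up to logarithms. The $j$th derivative of the smoothed score is then of order $b^{-j}$. Each further Taylor term gains only a logarithmic factor, so no expansion of fixed order suffices. Identity~\eqref{eq:weight} handles all orders together, but it is useful only while every fitted index stays within distance $b$ of its target. That property in turn requires a small bias.

\subsection{Sketch of the Analysis}

We center the equation at the root $\theta_b$ of the smoothed population score. If the constant term $h_b(Z_i,\theta_b)$ is deleted from every summand, the weighted equation is solved by $\theta_b$ exactly. We restore these terms one at a time. By~\eqref{eq:weight}, a restoration leaves the mean of the root unchanged on the event that the equation is stable. A resampling bound shows that every linear functional of the root fluctuates on the scale $n^{-1/2}$. Together, these facts keep all indices within the allowed distance and permit the next restoration. Concentration renews the probability of stability at every step, so failure probabilities do not compound.

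\section{The Critical Dimension Cannot be Improved}

\textbf{On the statistical limits.} Let $\mathcal Q(s,K)$ be the class of median regression models
\[
y=\alpha+x_0^\top\beta+e,\qquad x_0\sim N(0,I_{d-1}),\qquad |(\alpha,\beta)|\le1.
\]
The noise $e$ is independent of $x_0$. Its distribution function $F$ has $C^s$ norm at most $K$, with $F(0)=1/2$ and $F'(0)\ge1/K$. These models are instances of Example~\ref{ex:qr}.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
For every $s\ge2$ there are $K,c,n_0$ such that, for $n\ge n_0$ and $2\le d\le n/4$,
\[
\inf_{\widehat\alpha}\ \sup_{\mathcal Q(s,K)}\ \P\left(|\widehat\alpha-\alpha|\ge c\max\Big\{\frac1{\sqrt n},\Big(\frac{d}{n\log n}\Big)^{s/2}\Big\}\right)\ge\frac13.
\]
\end{theorem}

Uniform root-$n$ consistency is therefore impossible when $d\gg n^{1-1/s}\log n$. It is attained when $d\ll n^{1-1/s}/\log^4n$. The proof, in Appendix~\ref{app:lower}, shows that uncertainty about the slopes hides oscillations of the noise density at scales slightly below $\sqrt{d/n}$. Such oscillations still move the median.

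\section{Conclusion, Limitations and Future Directions}

For index scores, population smoothness $s$ gives the critical dimension $n^{1-1/s}$, even when each sample score is discontinuous. Several questions remain. The upper and lower bounds differ by logarithms. The lower bound is proved for median regression, and particular other losses may be easier. We assume bounded scores, sub-Gaussian features and a fixed number of indices, and for nonconvex problems we assume that a pilot is available. Allowing the number of indices to grow would be a step toward wide ReLU networks.

\appendix
\newpage
\begin{center}{\LARGE\textbf{Appendix}}\end{center}

\section{Verification of the Examples}\label{app:examples}

In both examples $K$ is enlarged by a factor that does not depend on $d$.

\textbf{Quantile regression.} We have $H(\theta,t)=\E[x\{F(x^\top(\theta-\ts)+t\,|x)-\tau\}]$. Boundedness of $F'$ gives continuity in mean. Since $F'$ is Lipschitz, for unit vectors $v,w$,
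\[
|v^\top(\nabla_\theta H(\theta,t)-J)w|\le C\,\E\big[|v^\top x||w^\top x|(|x^\top(\theta-\ts)|+|t|)\big]\le C(|\theta-\ts|+|t|).
\]
Finally, expand $F(\cdot|x)$ at zero. The remainder $R(x,t)$ is at most $C|t|^s$ in absolute value. Hence $|\E[xR(x,t)]|\le C|t|^s\sup_{|v|=1}\E|v^\top x|\le C|t|^s$.

\textbf{Support vector machine.} Write $\theta=(\alpha,\beta)$. Let $\gamma$ and $\Gamma$ be the standard normal density and distribution function. Put $\sigma_y^2=\beta^\top\Sigma_y\beta$ and $z=(y-\alpha-t-\beta^\top\mu_y)/\sigma_y$. Then
\[
\E\big[x\one\{x^\top\theta+t<y\}\,\big|\,y\big]=\big(\Gamma(z),\ \mu_y\Gamma(z)-\Sigma_y\beta\,\gamma(z)/\sigma_y\big).
\]
Up to an additive constant, $-H$ is a convex combination of these two functions. For $\theta$ near $\ts$, $\sigma_y$ is bounded above and below. Each derivative of $z$ in $(\theta,t)$ then has operator norm $O(1+|z|)$, and the Gaussian factor absorbs powers of $|z|$. So $H$ has bounded $C^s$ norm for every $s$.

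A shift by $t$ changes the score only if $|x^\top\ts-y|\le|t|$. Given $y$, the density of $x^\top\ts$ times $\E[(v^\top x)^2|x^\top\ts,y]$ is bounded. This gives continuity in mean.

\section{On the computational complexity}\label{app:comp}

Let $\Psi(\theta)=n^{-1}\sum_iW_ih_b(Z_i,\theta)$. On the event $\mathcal E$ of Appendix~\ref{app:main}, $\Psi$ has a root in $\mathcal D$, and $\norm{J_0^{-1}\nabla\Psi-I}\le1/5$ on $\mathcal D$ for a matrix $J_0$. Thus $\norm{I-\nabla\Psi(\widetilde\theta)^{-1}\nabla\Psi}\le(5/4)(2/5)=1/2$ on $\mathcal D$. The Euclidean projection $\Pi_{\mathcal D}$ is nonexpansive, so
\[
\theta\leftarrow\Pi_{\mathcal D}\big(\theta-\nabla\Psi(\widetilde\theta)^{-1}\Psi(\theta)\big)
\]
at least halves the distance to the root. One step uses $n$ integrals of dimension $k$, a linear solve and a convex projection.

\section{Basic properties of the smoothed score}\label{app:basic}

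\begin{lemma}\label{lem:envelope}
There is a function $0\le\Omega(Z)\le C/b$ with $\norm{\E[\Omega X^\top X]}\le C$ such that, for all $z\in\CC^k$ with $|z|\le2b$,
\[
|\varphi_b(Z,X\ts+z)-\varphi(Z,X\ts)|\le b\,\Omega(Z),\qquad\norm{\nabla\varphi_b(Z,X\ts+z)}\le\Omega(Z).
\]
At real arguments, $|\varphi_b|\le C$ and $\norm{\nabla\varphi_b}\le C/b$.
\end{lemma}

\begin{proof}
Integration by parts in the definition of $\kappa$ shows that $\kappa$ and $\nabla\kappa$ decay faster than any polynomial, uniformly on strips around $\R^k$. Hence $\varphi_b$ is entire, and
\[
\sup_{|z|\le2}\big(|\kappa(t-z)|+|\nabla\kappa(t-z)|\big)\le C(1+|t|)^{-k-2}.
\]
Also $\int\kappa(t-z)dt=1$ for real $z$, and so for all complex $z$. Let $D(t)=\varphi(Z,X\ts+t)-\varphi(Z,X\ts)$. Then
\[
\varphi_b(Z,X\ts+z)-\varphi(Z,X\ts)=\int\kappa(t-z/b)D(bt)\,dt.
\]
Take $\Omega=(C/b)\int(1+|t|)^{-k-2}|D(bt)|dt$. The bound on $\E[\Omega X^\top X]$ follows from Assumption~\ref{as:design}. The bounds on $\Omega$ and at real arguments follow from $|\varphi|\le K$.
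\end{proof}

\begin{lemma}\label{lem:center}
If $b\le c$, there is $\theta_b\in\R^d$ with $\E h_b(Z,\theta_b)=0$ and $|\theta_b-\ts|\le Cb^s$. The matrix $J_b=\E\nabla h_b(Z,\theta_b)$ satisfies $\norm{J_b-J}\le Cb$. For every unit vector $a$,
\[
\E\big(a^\top J_b^{-1}h_b(Z,\theta_b)-a^\top J^{-1}h(Z,\ts)\big)^2\le Cb.
\]
\end{lemma}

\begin{proof}
For real $\theta$, let $H_b(\theta)=\E h_b(Z,\theta)=\int\kappa(t)H(\theta,bt)dt$. Since $\chi=1$ near zero, $\int\kappa(t)P(bt)dt=P(0)=0$. Assumption~\ref{as:smooth} therefore gives
\[
|H_b(\ts)|\le Cb^s,\qquad\norm{\nabla H_b(\theta)-J}\le C(|\theta-\ts|+b).
\]
Lemma~\ref{lem:contract} yields $\theta_b$, and the bound on $J_b$ follows.

Let $v=J^{-\top}a$. As $\varphi_b$ and $\varphi$ are bounded at real arguments, the expectation in the statement is at most
\[
Cb^2+C\,\E\big[|Xv|^2|\varphi_b(Z,X\theta_b)-\varphi(Z,X\ts)|\big].
\]
The event $|X(\theta_b-\ts)|\le2b$ contributes at most $Cb$, by Lemma~\ref{lem:envelope}. Its complement has probability at most $2e^{-c/b^2}$, because $s\ge2$. By Cauchy--Schwarz it also contributes at most $Cb$.
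\end{proof}

\section{Analyzing the weighted equation}\label{app:core}

We first treat a rescaled problem with finite support. Consider a random tuple $(g,L,\psi,\omega)$, where $g\in\R^d$, $L\in\R^{k\times d}$ and $\omega\in[0,K]$. The map $\psi$ is holomorphic from the open unit ball of $\CC^k$ to $\CC^k$, with $\psi(0)=0$ and $\norm{\nabla\psi}\le\omega$. Write
\[
f(u)=g+L^\top\psi(Lu),\qquad A=L^\top\nabla\psi(0)L,\qquad M=gg^\top+\omega L^\top L.
\]

\begin{proposition}\label{prop:core}
Suppose that the tuple takes at most $n^{20}$ values and $d\le n$. Put $J_0=n\E A$, and assume
\[
\E g=0,\qquad\norm{J_0^{-1}}\le K,\qquad n\norm{\E M}\le K,\qquad|g|\le\xi,\qquad\norm L_F\le\xi,
\]
where $1/n\le\xi\le c/\sqrt\ell$. Take $n$ independent tuples and weights, and let $G=\sum_iW_if_i$. There are a constant $r=r(K)>0$ and an event $\mathcal F$ of probability at least $1-n^{-10}$ with the following properties.
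\begin{enumerate}
\item On $\mathcal F$, $\norm{J_0^{-1}\nabla G(u)-I}\le1/5$ whenever $\max_i|L_iu|\le r$.
\item On $\mathcal F$, $G$ has a root $\widehat u$ with $\max_i|L_i\widehat u|\le C\xi\sqrt\ell$.
\item For every unit vector $a$, $\ \E\big[|a^*(\widehat u+J_0^{-1}\sum_iW_ig_i)|^2\one_{\mathcal F}\big]\le C\xi^2\ell$.
\end{enumerate}
\end{proposition}

The proof occupies the rest of this section. Set $T=C_0\sqrt\ell$ and $\lambda=T\xi$, where $C_0$ is a large constant. \emph{In this proof the constants $C$ do not depend on $C_0$.} We choose $c$ after $C_0$. Thus $\lambda$, $\xi$ and $1/n$ may be assumed as small as needed.

\subsection{Stability under one replacement}

Let $\tn u$ be the maximum of $|Lu|$ over the whole support, so that $\tn u\le\xi|u|$. A \emph{configuration} is a list of $n$ entries. Each entry consists of a weight $|w_i|\le3$ and a tuple from the support, possibly with $g$ replaced by zero. For a configuration define
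\[
G=\sum_iw_if_i,\qquad\eta_1=\Big\|\sum_iw_iA_i-J_0\Big\|,\qquad\eta_2=\Big\|\sum_iM_i\Big\|.
\]
Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
\norm{\nabla\psi(t)-\nabla\psi(t')}\le2\omega|t-t'|\qquad(|t|,|t'|\le1/2).
\end{equation}
For unit vectors $a,a'$ we have $\sum_i\omega_i|L_ia||L_ia'|\le\eta_2$. Hence, if $\max_i|L_iu|\le1/2$,
\begin{equation}\label{eq:jac}
\norm{\nabla G(u)-J_0}\le\eta_1+6\eta_2\max_i|L_iu|.
\end{equation}
Call a configuration \emph{regular} if $\eta_1\le3\lambda$ and $\eta_2\le96K$. With $r=1/(6000K^2)$, a regular configuration satisfies property~1 of the proposition. By Lemma~\ref{lem:contract} it has at most one root $u$ with $\tn u\le r$. If it has one, set
\[
\Phi=\max\Big\{\frac{\eta_1}\lambda,\ \frac{\eta_2}{32K},\ \frac{\tn u}\lambda\Big\},\qquad S=J_0^{-1}\sum_iw_ig_i,\qquad R=u+S.
\]
In all other cases set $\Phi=\infty$. The vector $S$ is defined for every configuration, and $|S|\le3Kn\xi\le n/2$. When $\Phi<\infty$, Lemma~\ref{lem:contract} gives $|u|\le2|S|\le n$, so $|R|\le2n$.

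\begin{lemma}\label{lem:stable}
Suppose $\Phi\le2$. After any change of one entry, $\Phi'\le\Phi+1/8$ and $|u'-u|\le C\xi$.
\end{lemma}

\begin{proof}
Every tuple has $\norm A,\norm M\le C\xi^2$ and $|f(u)|\le C\xi$. So $\eta_1$ and $\eta_2$ change by at most $C\xi^2\le\lambda/8$, and the new configuration is regular. Moreover $|G'(u)|\le C\xi$. The ball of radius $C\xi$ around $u$ lies in $\{\tn\cdot\le r\}$. Lemma~\ref{lem:contract} gives a root with $|u'-u|\le C\xi$, and then $\tn{u'-u}\le C\xi^2\le\lambda/8$.
\end{proof}

\subsection{Bounding the fluctuations}

For $0\le j\le n$, \emph{hybrid $j$} is the random configuration with weights $W_i$ in which $g_i$ is replaced by zero for $i>j$. Fix a hybrid. A superscript $(i)$ means that entry $i$ is resampled independently. The new entry is marked by a prime, and $\E'$ is the expectation over it. For a sequence $(c_i)$ and a real function $F$, put
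\[
\N(c)=\Big(\sum_i\E'|c_i|^2\Big)^{1/2},\qquad V(F)=\sum_i\E'(F-F^{(i)})_+^2.
\]

\begin{lemma}\label{lem:var}
On $\{\Phi\le2\}$, for every unit $a\in\CC^d$,
\[
\N\big(a^*(u^{(i)}-u)\big)\le C,\qquad\N\big(a^*(R^{(i)}-R)\big)\le C\lambda,\qquad V(\Phi)\le C/T^2.
\]
\end{lemma}

\begin{proof}
Define
\[
\Delta_i=u^{(i)}-u,\qquad e_i=W_i'f_i'(u^{(i)})-W_if_i(u^{(i)}),\qquad e_i^0=W_i'g_i'-W_ig_i.
\]
Then $G(u^{(i)})=-e_i$. Lemma~\ref{lem:stable} gives $|\Delta_i|\le C\xi$ and $\tn{u^{(i)}}\le3\lambda$. For any tuple and any $v\in\CC^d$,
\[
|v^*g|^2\le v^*Mv,\qquad|v^*L^\top\psi(Lu^{(i)})|^2\le9K\lambda^2\,v^*Mv.
\]
Since $\eta_2\le64K$ and $\norm{\sum_i\E'M_i'}\le K$, it follows that
\begin{equation}\label{eq:e}
\N(v^*e^0)\le C|v|,\qquad\N(v^*(e-e^0))\le C\lambda|v|.
\end{equation}
Take $v^*=a^*\nabla G(u)^{-1}$. By~\eqref{eq:jac}, $|v|\le C$ and $|v^*-a^*J_0^{-1}|\le C\lambda$. Expanding $G$ at $u$ and using~\eqref{eq:cauchy} gives
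\[
a^*\Delta_i=-v^*e_i-q_i,\qquad|q_i|\le2\sum_m\omega_m|L_mv|\,|L_m\Delta_i|^2.
\]
By Cauchy--Schwarz,
\[
|q_i|^2\le4\eta_2|\Delta_i|^2\sum_m\omega_m|L_mv|^2|L_m\Delta_i|^2.
\]
Let $\sigma=\sup_{|a|=1}\N(a^*\Delta)$, which is finite. Applying this definition to each row of $L_m$ gives $\sum_i\E'|L_m\Delta_i|^2\le\xi^2\sigma^2$. Therefore $\N(q)\le C\xi^2\sigma$. With~\eqref{eq:e} we get $\sigma\le C+C\xi^2\sigma$, so $\sigma\le C$. This is the first claim. The second follows from~\eqref{eq:e} and
\[
a^*(R^{(i)}-R)=(a^*J_0^{-1}-v^*)e_i^0-v^*(e_i-e_i^0)-q_i.
\]

For the third claim, we treat the three components of $\Phi$ in turn.
\begin{itemize}
\item Choose unit vectors $a,a'$ that attain $\eta_1$. Then $\eta_1-\eta_1^{(i)}\le2|a^*A_ia'|+2|a^*A_i'a'|$. Every tuple satisfies $|a^*Aa'|^2\le K\xi^2a^*Ma$. Hence $V(\eta_1)\le C\xi^2$.
\item Choose a unit vector $a$ that attains $\eta_2$. Then $\eta_2-\eta_2^{(i)}\le a^*M_ia\le C\xi^2$. Hence $V(\eta_2)\le C\xi^2\eta_2\le C\xi^2$.
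\item There is $a$ with $|a|\le\xi$ such that $\tn u=\re a^*u$ and $\tn{u'}\ge\re a^*u'$ for all $u'$. The first claim gives $V(\tn u)\le C\xi^2$.
\end{itemize}
A maximum decreases by no more than the component that attains it. Thus $V(\Phi)\le C\xi^2/\lambda^2=C/T^2$.
\end{proof}

To use these local bounds globally, define
\[
F_0=T\min\{\Phi,1\},\qquad F_a=\min\big\{T,\ |a^*R|/\lambda+T(2\Phi-1)_+\big\}\quad(|a|=1),
\]
with $F_a=T$ when $\Phi=\infty$. Both functions equal $T$ on $\{\Phi\ge1\}$. If $\Phi>2$, every neighboring configuration has $\Phi>1$, by Lemma~\ref{lem:stable} applied to that neighbor. So $V(F_0)=V(F_a)=0$ there. If $\Phi\le2$, Lemma~\ref{lem:var} gives $V(F_0),V(F_a)\le C$. Lemma~\ref{lem:es} now shows that, in every hybrid,
\begin{equation}\label{eq:conc}
\P(F\ge\E F+t)\le e^{-t^2/C}\qquad\text{for }F\in\{F_0,F_a\}\text{ and }t>0.
\end{equation}

We also need bounds on three independent sums. Every tuple satisfies $A^*A,\ AA^*,\ M^2\preceq C\xi^2M$. Since $\xi^2\ell\le1$ and $d\le n$, Lemma~\ref{lem:bern} shows that in every hybrid each of the bounds
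\begin{equation}\label{eq:bern}
\eta_1\le C\xi\sqrt\ell,\qquad\eta_2\le K+C\xi\sqrt\ell\le2K,\qquad|a^*S|\le C\sqrt\ell
\end{equation}
fails with probability at most $n^{-22}$. Here $a$ is any fixed unit vector.

\subsection{Restoring the observations one at a time}

Subscripts $j$ on $\Phi,u,S,R$ now denote the hybrid. We prove by induction that
\begin{align}
\P(\Phi_j>1/2)&\le n^{-10},\label{eq:I1}\\
\big|\E[u_j\one\{\Phi_j<1\}]\big|&\le2jn^{-9},\label{eq:I2}\\
\E\min\{\Phi_j,1\}&\le1/8.\label{eq:I3}
\end{align}
By~\eqref{eq:conc} for $F_0$, the weaker bound $\E\min\{\Phi_j,1\}\le1/4$ already implies~\eqref{eq:I1} when $C_0$ is large.

\textbf{Base case.} In hybrid $0$ the origin is a root, which gives~\eqref{eq:I2}. On the first two events in~\eqref{eq:bern} we have $\Phi_0\le1/16$. This gives~\eqref{eq:I3}, and hence~\eqref{eq:I1}.

\textbf{Step 1: stability.} Assume the three statements for $j-1$. Hybrids $j-1$ and $j$ differ in one entry. Lemma~\ref{lem:stable} gives $\E\min\{\Phi_j,1\}\le1/4$, so~\eqref{eq:I1} holds for $j$.

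\textbf{Step 2: the mean.} Replace entry $j$ by a fixed tuple with weight zero, and mark this configuration by $\circ$. The event $\mathcal H=\{\Phi^\circ\le3/4\}$ depends only on the other entries. By Lemma~\ref{lem:stable},
\[
\{\Phi_j\le1/2\}\subseteq\mathcal H\subseteq\{\Phi_j<1\}\cap\{\Phi_{j-1}<1\}.
\]
On $\mathcal H$, for any tuple and any $|w|<3$, the function $G^\circ+wf$ has a root $u(w)$ with $\tn{u(w)}<\lambda$. This root is unique in $\{\tn\cdot\le r\}$, and the Jacobian there is invertible. By the implicit function theorem, $u(w)$ is holomorphic in $w$. So~\eqref{eq:weight} gives
\[
\E_Wu(W)=u^\circ-\nabla G^\circ(u^\circ)^{-1}f(u^\circ).
\]
Apply this to $f_j$ and to $f_j-g_j$, and subtract. The difference is $-\nabla G^\circ(u^\circ)^{-1}g_j$, which has mean zero given the other entries. Hence $\E[(u_j-u_{j-1})\one_{\mathcal H}]=0$. Both roots have norm at most $n$ where they are defined, and $\P(\mathcal H^c)\le n^{-10}$. This proves~\eqref{eq:I2} for $j$.

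\textbf{Step 3: the remainder.} Let $Y=a^*R_j\one\{\Phi_j<1\}$ for a unit vector $a$. Since $\E S_j=0$, statements~\eqref{eq:I1} and~\eqref{eq:I2} give $|\E Y|\le3n^{-8}$. On $\{\Phi_j\le1/2\}$ every neighbor has $\Phi<1$, so Lemma~\ref{lem:var} gives $\sum_i\E'|Y-Y^{(i)}|^2\le C\lambda^2$. Elsewhere this sum is at most $16n^3$. The Efron--Stein inequality and $\lambda\ge1/n$ yield
\begin{equation}\label{eq:L2}
\E|Y|^2\le C\lambda^2+16n^{-7}+9n^{-16}\le C\lambda^2.
\end{equation}

\textbf{Step 4: closing the induction.} As $T\le n$, we have $\E F_a\le\E|Y|/\lambda+Tn^{-10}\le C$. By~\eqref{eq:conc}, $F_a\le C\sqrt\ell$ with probability at least $1-n^{-22}$. For large $C_0$ this value is below the cap $T$. On that event $\Phi_j<1$ and $|a^*R_j|\le C\lambda\sqrt\ell$. Together with~\eqref{eq:bern}, this gives $|a^*u_j|\le C\sqrt\ell$.

Take a union bound over the normalized nonzero rows of all matrices $L$ in the support. There are at most $kn^{20}$ of them. With probability at least $1-C/n^2$ we obtain $\tn{u_j}\le C\xi\sqrt\ell$, along with the bounds on $\eta_1,\eta_2$ in~\eqref{eq:bern}. Then $\Phi_j\le\max\{C/C_0,1/16\}=1/16$, which proves~\eqref{eq:I3} for $j$.

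Proposition~\ref{prop:core} follows with $\mathcal F=\{\Phi_n<1\}$, using~\eqref{eq:I1} and~\eqref{eq:L2} for $j=n$.\qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}\label{app:main}

\subsection{Proof of the theorem}

The condition $\rho\le c$ makes $b$ and $\varepsilon/b$ small. In particular $n$ is large, $d\le n$ and $b\ge\sqrt{d/n}$. Condition on a pilot with $|\widetilde\theta-\ts|\le\varepsilon$.

\textbf{Step 1: a finite pool.} Draw a pool of $n^{20}$ independent copies of $Z$. Then draw $n$ pool indices independently and uniformly. If the indices are distinct, use the selected points as the sample. Otherwise, which has probability at most $n^{-18}$, use a fresh sample. The resulting sample has the correct law. The pool is used only in the proof.

By sub-Gaussian tail bounds, with a net of the sphere for the first inequality, all pool points satisfy
\begin{equation}\label{eq:pool}
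\norm X_F\le C\sqrt{d+\ell},\qquad|X(\theta_b-\ts)|\le Cb^s\sqrt\ell,\qquad|X(\widetilde\theta-\ts)|\le C\varepsilon\sqrt\ell,
\end{equation}
except with probability $n^{-10}$. The last two bounds are at most $C\rho b\le b$.

Next consider $h_b$, $\nabla h_b$ and $h_bh_b^\top$, evaluated at $(Z,\theta_b)$, together with $\Omega X^\top X$. Each has Frobenius norm at most $C(1+\norm X_F^2)/b$, and so has second moment at most $Cd^2/b^2\le Cn^2$. By Chebyshev's inequality, their pool averages are within $n^{-3}$ of their expectations, except with probability $Cn^{-12}$. Condition on a pool with all these properties. Let $\bar h$ be the pool average of $h_b(Z,\theta_b)$, so that $|\bar h|\le n^{-3}$.

\textbf{Step 2: rescaling.} For a uniformly chosen pool point, define
\begin{gather*}
g=\frac{h_b(Z,\theta_b)-\bar h}{\sqrt n},\qquad L=\frac X{b\sqrt n},\qquad\omega=b^2\Omega(Z),\\
\psi(t)=b\big[\varphi_b(Z,X\theta_b+bt)-\varphi_b(Z,X\theta_b)\big].
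\end{gather*}
Lemma~\ref{lem:envelope} and~\eqref{eq:pool} give $\norm{\nabla\psi}\le\omega\le Cb$ on the unit ball. We have $\E g=0$ and $n\norm{\E M}\le C$. The matrix $J_0=n\E A$ is the pool average of $\nabla h_b(Z,\theta_b)$. Thus $\norm{J_0-J_b}\le n^{-3}$ and $\norm{J_0^{-1}}\le C$. Finally, $|g|$ and $\norm L_F$ are at most $\xi=C\varepsilon/b$, and $\xi\sqrt\ell\le C\rho$.

Proposition~\ref{prop:core} therefore applies, with a larger $K$, to each of the $B$ draws of weights. Let $\mathcal E$ be the event that the pilot and the pool are as above, the indices are distinct, and all $B$ events $\mathcal F$ occur. Then $\P(\mathcal E)\ge1-\delta_0-1/n$.

\textbf{Step 3: identifying the output.} Put $\theta=\theta_b+u/\sqrt n$. Then $X_i(\theta-\theta_b)=bL_iu$, and
\[
\frac1{\sqrt n}\sum_iW_ih_b(Z_i,\theta)=G(u)+\frac{\bar h}{\sqrt n}\sum_iW_i.
\]
The last term has norm at most $2n^{-5/2}$. On $\mathcal E$, Lemma~\ref{lem:contract} gives a root of the left side with $|u-\widehat u|\le Cn^{-5/2}$. It is the only root in $\{\max_i|X_i(\theta-\theta_b)|\le rb\}$. By~\eqref{eq:pool}, this set contains $\mathcal D$ when $\rho$ is small. The root satisfies $\max_i|X_i(\theta-\widetilde\theta)|\le C\rho b\le b\sqrt\rho$, so it lies in $\mathcal D$. Hence it is the solution chosen by the algorithm.

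\textbf{Step 4: the linear term.} On $\mathcal E$, the vectors $J_0^{-1}\sum_iW_ig_i$ and $n^{-1/2}J_b^{-1}\sum_iW_ih_b(Z_i,\theta_b)$ differ by at most $Cn^{-2}$. Let $\zeta_i=a^\top J^{-1}h(Z_i,\ts)$. Unconditionally, the variables $W_i(a^\top J_b^{-1}h_b(Z_i,\theta_b)-\zeta_i)$ are independent and centered. Their second moments are at most $Cb\le C\rho^2$, by Lemma~\ref{lem:center}. Property~3 of Proposition~\ref{prop:core} now gives
\begin{equation}\label{eq:final}
\sqrt n\,a^\top(\re\theta^{(m)}-\theta_b)=-\frac1{\sqrt n}\sum_i\zeta_i-U_m+E_m,\qquad\E[E_m^2\one_{\mathcal E}]\le C\rho^2,
\end{equation}
where $U_m=n^{-1/2}\sum_i(\re W_i^{(m)}-1)\zeta_i$.

Given the data, the $U_m$ are independent and centered, with variance $n^{-1}\sum_i\zeta_i^2$. Their average therefore has second moment at most $C/B$. By Jensen's inequality, the average of the $E_m\one_{\mathcal E}$ has second moment at most $C\rho^2$. Average~\eqref{eq:final} over $m$, apply Markov's inequality, and add $|\theta_b-\ts|\le Cb^s$. This proves the theorem.\qed

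\subsection{Proof of the corollary}

\begin{lemma}\label{lem:pilot}
For a convex loss as in Corollary~\ref{cor:main}, take $n'$ observations and $t\le c$. With probability at least $1-C\sqrt{d/n'}/t$, an empirical risk minimizer exists and every minimizer lies within distance $t$ of $\ts$.
\end{lemma}

\begin{proof}
Let $\mathcal R$ and $\widehat{\mathcal R}$ be the population and empirical risks, each centered at its value at $\ts$. Near $\ts$ the gradient of $\mathcal R$ is $H(\theta,0)$. Convexity and $\norm{J^{-1}}\le K$ give $J\succeq I/K$. By Assumption~\ref{as:smooth}, $\mathcal R\ge t^2/(4K)$ on the sphere $|\theta-\ts|=t$. The loss is $K$-Lipschitz, so symmetrization and contraction \citep{lt} give
\[
\E\sup_{|\theta-\ts|\le t}|\widehat{\mathcal R}(\theta)-\mathcal R(\theta)|\le Ct\sqrt{d/n'}.
\]
By Markov's inequality, $\widehat{\mathcal R}>0$ on the sphere with the stated probability. Since $\widehat{\mathcal R}$ is convex and vanishes at $\ts$, the claim follows.
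\end{proof}

With $n'=\lceil n/\ell\rceil$ and $t=\varepsilon$, the lemma gives $\delta_0\le C\ell^{-1/2}$. The chosen parameters give $b^s=(d\ell^4/n)^{s/2}$ and $\rho=\ell^{-1/2}+\ell^{3/2}(d/n)^{1/4}\to0$. Since $\E\zeta_i^2\le C$, part~1 follows from Theorem~\ref{thm:main}.

In part~2 we also have $\sqrt n\,b^s\to0$. Hence $\sqrt n\,a^\top(\widehat\theta-\ts)=-n^{-1/2}\sum_i\zeta_i+o_\P(1)$. The $\zeta_i$ have bounded fourth moments, so Lyapunov's central limit theorem applies.

By~\eqref{eq:final}, $\widehat\sigma_a$ is the empirical standard deviation of the numbers $E_m-U_m$. It differs from that of the $U_m$ by at most $(B^{-1}\sum_mE_m^2)^{1/2}=o_\P(1)$. Given the data, the $U_m$ are i.i.d.\ with variance $v_n=n^{-1}\sum_i\zeta_i^2$ and fourth moment at most $Cv_n^2$. Since $B\to\infty$ and $v_n-\sigma_a^2=o_\P(1)$, we get $\widehat\sigma_a-\sigma_a=o_\P(1)$. Slutsky's lemma completes the proof. Convexity and $k=1$ were used only to obtain the pilot.\qed

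\section{The lower bound}\label{app:lower}

We use the following form of Le Cam's method. If two laws of the data have total variation distance at most $\eta$, and their targets differ by $\Delta$, then any estimator errs by at least $\Delta/2$ with probability at least $(1-\eta)/2$ under one of them.

Take standard normal noise, $\beta=0$ and $\alpha\in\{0,1/(2\sqrt n)\}$. Pinsker's inequality gives $\eta\le1/4$, which proves the bound $cn^{-1/2}$. This is the larger term when $d\le\sqrt n$. From now on assume $d>\sqrt n$, and put
\[
p=d-1,\qquad\Lambda^2=\frac{200\,n\log(3n)}p,\qquad m=\Big\lfloor\frac p{32\log(3n)}\Big\rfloor.
\]
Then $\Lambda\ge28$ and $m\to\infty$.

\textbf{Step 1: two noise laws.} Let $\gamma$ be the standard normal density, and let
\[
\gamma_1(t)=\gamma(t)\big(1+\Lambda^{1-s}\sin\Lambda t\big).
\]
This is a density, because the perturbation is odd and $\Lambda^{1-s}\le1/28$. For $j\ge1$, the $j$th derivatives of the two distribution functions differ by at most $C_j\Lambda^{j-s}$. For $j=\lceil s\rceil-1$ we have $\min\{\Lambda^{j-s},\Lambda^{j+1-s}|t|\}\le|t|^{s-j}$. So both distribution functions have $C^s$ norm bounded in terms of $s$ alone.

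Two integrations by parts give
\[
\Big|\int_0^\infty\gamma(t)\sin(\Lambda t)\,dt-\frac{\gamma(0)}\Lambda\Big|\le\frac1{\Lambda^2}\int_0^\infty|\gamma''|\le\frac1{2\Lambda^2}.
\]
Also $1/5\le\gamma_1\le1/2$ on $[0,1]$. The median $\alpha_1$ of $\gamma_1$ therefore lies in $[\Lambda^{-s}/2,\,3\Lambda^{-s}]$.

Let $\mathbf X\in\R^{n\times p}$ be the Gaussian design. Draw $\beta\sim N(0,I_p/n)$ independently, and observe $\mathbf X$ and $\mathbf y=\mathbf X\beta+\mathbf e$. Under $\P_0$ the coordinates of $\mathbf e$ are i.i.d.\ with density $\gamma$, and the intercept is $0$. Under $\P_1$ they have density $\gamma_1$. Recentering the noise at its median shows that the intercept is then $\alpha_1$. Since $p\le n/4$, we have $|\beta|^2\le1/2$ with probability $1-o(1)$. On that event both models belong to $\mathcal Q(s,K)$, for a suitable $K$. It remains to show that the two laws of $(\mathbf X,\mathbf y)$ have total variation distance $o(1)$.

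\textbf{Step 2: a property of the design.} Let $v\in\{0,\pm1\}^n$ have $j$ nonzero entries. Then $|\mathbf X^\top v|^2$ has the law of $j\chi_p^2$, and $\P(\chi_p^2\le p/2)\le e^{-p/16}$. There are at most $(3n)^m\le e^{p/32}$ such vectors with $j\le m$. Also $\norm{\mathbf X}\le3\sqrt n$, except with probability $e^{-n/2}$. Thus, with probability $1-o(1)$,
\begin{equation}\label{eq:design}
\norm{\mathbf X}\le3\sqrt n,\qquad|\mathbf X^\top v|^2\ge jp/2\quad\text{for all such $v$ with }j\le m.
\end{equation}
The design has the same law under both hypotheses, so we may fix one that satisfies~\eqref{eq:design}. Let $\mathbf G=\mathbf X\mathbf X^\top/n$. Under $\P_0$, the conditional law of $\mathbf e$ given $\mathbf y$ is Gaussian, with covariance $I-(I+\mathbf G)^{-1}\succeq\mathbf G/10$. For $v$ as in~\eqref{eq:design}, it follows that
\begin{equation}\label{eq:char}
\big|\E_0[\exp(\ii\Lambda v^\top\mathbf e)\,|\,\mathbf y]\big|\le\exp\Big(-\frac{\Lambda^2jp}{40n}\Big)=(3n)^{-5j}.
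\end{equation}

\textbf{Step 3: expanding the likelihood ratio.} For $I\subseteq[n]$, let $g_I=\prod_{i\in I}\Lambda^{1-s}\sin(\Lambda e_i)$. The likelihood ratio of the observed vector $\mathbf y$ is $\sum_I\E_0[g_I|\mathbf y]$, and the empty set contributes $1$.

A product of $j$ sines is an average of $2^j$ exponentials of the form in~\eqref{eq:char}, with coefficients of modulus one. Hence
\[
\sum_{1\le|I|\le m}\big|\E_0[g_I|\mathbf y]\big|\le\sum_{j\ge1}n^j(3n)^{-5j}\le1/n.
\]
Under $\P_0$ the functions $g_I$ are orthogonal. Since $s\ge2$, they satisfy $\E_0g_I^2\le\Lambda^{-2|I|}$. For $j>m$ we have $\binom nj\Lambda^{-2j}\le(3n/(j\Lambda^2))^j\le2^{-j}$. Conditional expectation contracts $L^2$, so
\[
\E_0\Big|\sum_{|I|>m}\E_0[g_I|\mathbf y]\Big|^2\le\sum_{j>m}\binom nj\Lambda^{-2j}\le2^{-m}.
\]
The total variation distance given $\mathbf X$ is thus at most $1/n+2^{-m/2}=o(1)$.

Under one of the two mixtures, any estimator therefore errs by at least $\Lambda^{-s}/4$ with probability $1/2-o(1)$. Discarding the event $|\beta|^2>1/2$ costs $o(1)$. So for large $n$ the error probability is at least $1/3$ for some member of $\mathcal Q(s,K)$. Since $\Lambda^{-s}\ge c(d/(n\log n))^{s/2}$, Theorem~\ref{thm:lower} follows.\qed

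\section{Auxiliary lemmas}

\begin{lemma}[Contraction]\label{lem:contract}
Suppose that $\norm{J^{-1}\nabla G-I}\le1/2$ on a convex subset $\mathcal C$ of $\R^d$ or $\CC^d$. Any root $u\in\mathcal C$ of $G$ satisfies $|u-v|\le2|J^{-1}G(v)|$ for all $v\in\mathcal C$, and so is unique. A root exists if $\mathcal C$ contains the closed ball of radius $2|J^{-1}G(v)|$ around some $v$.
\end{lemma}

\begin{proof}
The map $u\mapsto u-J^{-1}G(u)$ is $1/2$-Lipschitz on $\mathcal C$, which gives the inequality. It sends the stated ball into itself, so Banach's fixed point theorem gives the root.
\end{proof}

\begin{lemma}[Efron--Stein inequality and its exponential form \citep{blm}]\label{lem:es}
Let $F$ be a bounded function of independent variables, and let $F^{(i)}$ be obtained by resampling the $i$th one. Then $\E|F-\E F|^2\le\frac12\sum_i\E|F-F^{(i)}|^2$. If $F$ is real and $\sum_i\E'(F-F^{(i)})_+^2\le v$ almost surely, then $\P(F\ge\E F+t)\le e^{-t^2/(4v)}$ for all $t>0$.
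\end{lemma}

\begin{lemma}[Matrix Bernstein inequality \citep{tropp}]\label{lem:bern}
Let $Y_i$ be independent, centered, complex $q\times q$ matrices with $\norm{Y_i}\le R$. Suppose that $\norm{\sum_i\E Y_iY_i^*}\le v$ and $\norm{\sum_i\E Y_i^*Y_i}\le v$. Then, for all $t>0$,
\[
\P\Big(\Big\|\sum_iY_i\Big\|\ge t\Big)\le2q\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).
\]
\end{lemma}

\end{document}
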